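# Fisher Glasses Across Decision Thresholds: A Sharp Learning Criterion and a Spectrum of Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A population of environments is a Fisher glass when its inverse nuisance-adjusted information $1/\lambda$ has infinite mean. Such a population can be hard to classify at a given decision threshold, but thresholds change with costs and class priors. Here we ask at how many thresholds it can be hard, and answer the question for bounded linear and logistic task–nuisance models. The law of $\lambda$ guarantees tail excess risk $O(1/n)$ at almost every threshold if and only if $\mathbb E\log\log(1/\lambda)<\infty$. Least squares and logistic regression attain this rate, so no power-law information collapse slows classification at a typical threshold. For every law that violates the condition, we construct a population in which the rate fails on a whole interval of thresholds. For tail exponent $\beta<1$ we also determine the size of the exceptional set: thresholds with learning exponent at most $1-(1-\beta)(1-D)/(3-D)$ have Hausdorff dimension at most $D$. A single two-parameter population attains this bound for every $D$. Its learning rate at each threshold is an explicit function of that threshold's irrationality exponent.

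## 1 Introduction

Weak information about a task parameter makes that parameter hard to estimate. Its effect on classification depends on whether the uncertain predictions lie near the decision boundary. That boundary is partly the user's choice, since a different cost ratio or class prior moves the threshold applied to the same conditional probability.

Mansouri and Arai [2] identified a transition at inverse-information tail exponent $\beta=1$, at and below which their population certificate vanishes. Mansouri [1] brought the framework to classification, with a local lower bound at threshold $1/2$ and a family that attains it. In that family, the few observations that separate task from nuisance sit exactly on the decision boundary. We ask whether the resulting difficulty belongs to the population or depends on this coincidence: **at how many thresholds can one population be glassy?**

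The best general bound we know comes from the comparison inequalities of Audibert and Tsybakov [3]. Under a margin condition they give risk of order $\min\{(n\lambda)^{-1},n^{-2/3}\}$ in each environment. For $\beta<1$ this averages to $n^{-(2+\beta)/3}$, which is $n^{-5/6}$ at the exponent $\beta=1/2$ studied in [1, 2]. We show that this exponent can occur only on a set of thresholds of dimension zero, and we find the sharp replacement elsewhere.

Our contributions are:

- **A sharp criterion.** Positivity of the Fisher-glass certificate is the exact condition for guaranteeing the rate $1/n$ at every threshold. For almost every threshold, the exact condition is a finite $\log\log$ moment.
- **A conservation law.** Under this condition, the population learning curve of logistic regression has a leading constant at almost every threshold. A weighted integral of these constants equals half the number of parameters, whatever the information law.
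- **The spectrum of exceptional thresholds.** We find the largest possible Hausdorff dimension of the thresholds with each slower exponent, and one population that attains all these dimensions.

## 2 Task–Nuisance Models and Threshold Risk

### 2.1 Populations and Efficient Information

A *population* is a distribution $\Pi$ over environments $e$. In environment $e$, the covariate $X$ has law $Q_e$ and

$$
P_{e,w}(Y=1\mid X=x)=\eta_{e,w}(x)=\sigma\big(o_e(x)+w^\top v_e(x)\big),\qquad w=(\theta,\mu)\in W_e\subset\mathbb R^d .
$$

The vector $v_e=(z_e,b_e)$ contains task and nuisance directions. The link $\sigma$ is the identity or the logistic function, as in the worked family and the operational model of [1], respectively. The set $W_e$ is compact and convex and contains the reference parameter $0$. Write $\eta_e=\eta_{e,0}$, let $J_e$ be the Fisher matrix at $0$, and put

$$
F_e=J_{TT,e}-J_{TN,e}J_{NN,e}^{-1}J_{NT,e},\qquad \lambda_e=\lambda_{\min}(F_e).
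$$

We assume throughout that, for a constant $L$ independent of $e$,

$$
\|v_e\|\le L,\quad \operatorname{diam}W_e\le L,\quad L^{-1}\le\eta_{e,w}\le1-L^{-1},\quad J_{NN,e}\succeq L^{-1}I,\quad \lambda_e>0. \tag{1}
$$

A population is **regular** if, in every environment, $\eta_e(X)$ has a density bounded by $L$. A regular population satisfies the usual margin condition uniformly over thresholds, so margins cannot explain any slowdown.

### 2.2 Local Classification Risk at a Threshold

Let a false positive cost $\tau$ and a false negative cost $1-\tau$. The excess risk of a classifier $g$ is

$$
\mathcal E_{e,w,\tau}(g)=\int|\eta_{e,w}-\tau|\,\mathbf 1\big\{g\ne\mathbf 1\{\eta_{e,w}\ge\tau\}\big\}\,dQ_e .
$$

At $\tau=1/2$ this is half the excess misclassification risk. We measure difficulty at the reference distribution through the neighborhood $W_{e,n}=\{w\in W_e:nw^\top J_ew\le1\}$. For $n$ independent observations from environment $e$ and a fixed $0<\alpha<1$, define

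$$
\mathfrak R_e(n,\tau)=\inf_{\widehat g}\sup_{w\in W_{e,n}}\mathbb E_{e,w}\,\mathcal E_{e,w,\tau}(\widehat g),
\qquad
\mathfrak C(n,\tau)=\operatorname{CVaR}_{\alpha,e\sim\Pi}\big(\mathfrak R_e(n,\tau)\big).
$$

Here $\operatorname{CVaR}_\alpha$ is the mean over the worst $1-\alpha$ fraction of environments. It satisfies $\mathbb EZ\le\operatorname{CVaR}_\alpha(Z)\le\mathbb EZ/(1-\alpha)$ for $Z\ge0$. We call the population **parametric at $\tau$** if $\sup_n n\,\mathfrak C(n,\tau)<\infty$.

All upper bounds below hold for the plug-in rule $\widehat g=\mathbf 1\{\eta_{e,\widehat w}\ge\tau\}$, where $\widehat w$ is the least-squares or logistic maximum-likelihood estimate over the whole of $W_e$. This rule does not use the location of the reference parameter. All lower bounds hold for arbitrary learners.

Lebesgue measure is written $|\cdot|$, and $[\tau\pm r]$ means $[\tau-r,\tau+r]$. Quantities are taken to be measurable in $e$; the proofs use only explicit measurable bounds on $\mathfrak R_e$.

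## 3 Information Tails and Classification Rates

### 3.1 A Sharp Criterion

**Theorem 1 (Every threshold and almost every threshold).** *Let $\Lambda$ be a probability law on $(0,1]$, and put*

$$
H=\int\log\Big(2+\log\frac1\lambda\Big)\,d\Lambda(\lambda).
$$

*(a) All regular populations with $\lambda_e\sim\Lambda$ are parametric at every threshold if and only if $\int\lambda^{-1}d\Lambda<\infty$.*

*(b) If $H<\infty$, every population with $\lambda_e\sim\Lambda$ is parametric at almost every threshold. More precisely, for a constant $C=C(d,L)$ and all $t>0$,*

$$
\Big|\Big\{\tau:\ \sup_{n\ge1}n\,\mathfrak C(n,\tau)>t\Big\}\Big|\le\frac{C\,H}{(1-\alpha)\,t}. \tag{2}
$$

*(c) If $H=\infty$, there is a regular population with $\lambda_e\sim\Lambda$, one task parameter and one nuisance parameter, such that*

$$
\limsup_{n\to\infty}n\,\mathfrak C(n,\tau)=\infty\qquad\text{for every }\tau\in[1/4,3/4).
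$$

The condition in (a) is equivalent to positivity of the unstabilized Fisher-glass certificate [1, Appendix A.5]. That part is elementary and serves as the benchmark.

Parts (b) and (c) locate the transition for typical thresholds. Every power tail lies on the favorable side. For example, $\Pi(\lambda_e\le t)\le t^\beta$ gives $H\le\log(2+1/\beta)$ by Jensen's inequality. A law with $\Pi(\lambda_e\le t)\asymp1/\log\log(1/t)$ lies on the other side. Appendices A.1–A.4 give the proof.

### 3.2 A Worked Mechanism

The quantity that connects information to decisions is the leverage

$$
k_e(x)=1+v_e(x)^\top\Sigma_e^{-1}v_e(x),\qquad \Sigma_e=\mathbb E_{Q_e}[v_ev_e^\top].
$$

The prediction error at $x$ is at most of order $\sqrt{k_e(x)/n}$. Leverage can be as large as $1/\lambda_e$, but its mean is always $d+1$. Information collapse can therefore concentrate prediction error but cannot increase this total.

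All our lower bounds use a variant of the family in [1] in which the informative region is an arbitrary set. Let $T=[1/4,3/4)$ and $B=[4/5,9/10]$, and let $X$ have density $1$ on $T$ and $5$ on $B$. Given a Borel set $A\subset T$ and $0<\lambda\le4|A|$, define the environment $e(A,\lambda)$ by

$$
\eta_{\theta,\mu}(x)=x+\theta\{\mathbf 1_B(x)+\gamma\mathbf 1_A(x)\}+\mu\mathbf 1_B(x),\qquad |\theta|,|\mu|\le\tfrac1{50}, \tag{3}
$$

where $\gamma\in(0,1]$ solves $\gamma^2\int_A\{x(1-x)\}^{-1}dx=\lambda$.

Nuisance projection removes $\mathbf 1_B$ from the task direction, so the efficient information is exactly $\lambda$. The raw task information is at least $2$. These environments satisfy (1) and regularity with $L=20$. The nuisance preserves every Bayes label at every threshold in $T$.

**Proposition 2 (Risk from local density).** *Define*

$$
\rho_n(A,\tau)=\frac{|A\cap[\tau\pm r]|}{r\,|A|},\qquad r=\frac1{8\sqrt{n|A|}} .
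$$

*If $n\lambda\ge1000$, then $n\,\mathfrak R_{e(A,\lambda)}(n,\tau)\ge c_1\rho_n(A,\tau)$, where $c_1=e^{-3/2}/256$.*

At a common sample size, environments with different $|A|$ thus probe the threshold at different resolutions. Theorem 1(c) exploits this. Given a precision $2^{-O(M)}$, we encode an index in the binary digits of $\tau$ so that about $M$ resolutions reinforce one another at a sample size determined by $\tau$. They gain a factor $\log M$, which accounts for the second logarithm.

### 3.3 Conservation of Risk Across Thresholds

Let $U(n,\tau)=\mathbb E_{e\sim\Pi}\mathbb E_{e,0}\,\mathcal E_{e,0,\tau}(\widehat g)$ be the population learning curve of the plug-in rule.

**Theorem 3 (Leading constant).** *Consider a regular population with logistic link, $H<\infty$, and $0$ interior to every $W_e$. For almost every $\tau$, the limit $\kappa(\tau)=\lim_n nU(n,\tau)$ exists and is finite, and*

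$$
\int_0^1\frac{\kappa(\tau)}{\tau(1-\tau)}\,d\tau=\frac d2 .
$$

The identity holds even when the population mean of the asymptotic variance $F_e^{-1}$ is infinite. Appendix A.5 identifies $\kappa$ and proves the result.

### 3.4 The Spectrum of Exceptional Thresholds

For $0<\beta<1$, define the learning exponent $\chi$ and a comparison function $\zeta$ by

$$
\chi(\tau)=\liminf_{n\to\infty}\frac{-\log\mathfrak C(n,\tau)}{\log n},
\qquad
\zeta(D)=1-(1-\beta)\frac{1-D}{3-D},\quad 0\le D\le1 .
$$

The function $\zeta$ increases strictly from $(2+\beta)/3$ to $1$. The *irrationality exponent* $\omega(\tau)\in[2,\infty]$ is the supremum of those $\omega$ for which $|\tau-p/q|\le q^{-\omega}$ has infinitely many integer solutions with $q\ge1$. With this convention, rationals have exponent $\infty$.

**Theorem 4 (Spectrum of rates).** *Let $0<\beta<1$.*

*(a) In every regular population with $\Pi(\lambda_e\le t)=O(t^\beta)$, we have $\chi(\tau)\ge\zeta(0)$ for all $\tau$, and*

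$$
\dim_{\mathrm H}\{\tau:\chi(\tau)\le\zeta(D)\}\le D\qquad(0\le D\le1).
$$

*(b) There is a population of environments (3), with $\Pi(\lambda_e\le t)$ proportional to $t^\beta$ for small $t$, such that*

$$
\chi(\tau)=\zeta\big(2/\omega(\tau)\big)\qquad\text{for every }\tau\in T .
$$

*In this population, $\dim_{\mathrm H}\{\tau\in T:\chi(\tau)=\zeta(D)\}=D$ for every $D\in[0,1]$.*

Equivalently, the largest possible dimension of the thresholds with exponent $a\in[(2+\beta)/3,1]$ is

$$
\frac{3a-2-\beta}{a-\beta}.
$$

For $\beta=1/2$, the population in (b) has exponent $5/6$ at every rational threshold in $T$. It has exponent $9/10$ on a set of dimension $1/2$, and risk of exact order $1/n$ at almost every threshold in $T$. Appendices A.6 and A.7 give the proof.

## 4 Related Work

**Efficient information and classification.** The certificate and its transition are due to Mansouri and Arai [2]. The testing reduction and the idea of a nuisance that reproduces the task outside a small region come from Mansouri [1], and Proposition 2 adapts both. Expansions of excess risk with a $1/n$ leading term are classical for a fixed smooth model [4]. Setoudehtazangi and McLachlan [5] give a recent multiclass version and emphasize which information directions move the boundary. Such expansions cannot simply be averaged over a degenerating population: in Theorem 1(c), each environment is parametric at every threshold, while the population is parametric nowhere in $T$.

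**Margins and threshold averages.** Fast plug-in rates under a margin condition are due to Audibert and Tsybakov [3]. For a single distribution, Lebesgue's differentiation theorem supplies such a condition at almost every threshold. Our lower bounds concern populations that already satisfy it everywhere. Proper losses are mixtures of cost-weighted losses [6, 7]. This representation controls the threshold average at each fixed $n$ and explains the value $d/2$ in Theorem 3. It holds for all information laws, so it does not detect the dichotomy in Theorem 1.

**Maximal inequalities and exceptional sets.** Our proof of (2) uses the Stein–Weiss method for summing weak-$L^1$ functions [8], which also yields $\log\log$ conditions in ergodic theory [9]. That method lets each summand choose its own scale. In our problem one sample size fixes all the scales, and the construction in Appendix A.4 shows that the logarithmic loss nevertheless occurs. The use of well-approximable points to attain a whole spectrum follows work on Riemann's function and on divergent Fourier series [10, 11].

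## 5 Limitations

**Locality.** The risk in [1] takes a supremum over a family that does not shrink with $n$. Our lower bounds apply to that risk as well. Our upper bounds need not, since an adversary who knows $\tau$ could use an intercept to move the informative region onto it. They describe distributions fixed independently of the threshold, together with their statistical neighborhoods.

**Scope.** The parameter dimension is fixed, and the model is correctly specified. The extremal populations use discontinuous task directions with fine structure, and smoothness could reduce the exceptional sets. The results do not certify any particular threshold, including $1/2$, and do not address sensitivity to interventions.

## 6 Conclusion

The Fisher-glass transition governs classification at the worst threshold. At typical thresholds the transition occurs only when $\mathbb E\log\log(1/\lambda)$ diverges. Under a power tail, the thresholds with slower exponents obey a sharp dimension bound. A vanishing certificate with such a tail therefore allows slow learning only on a null set of operating points.

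## Appendix A. Proofs of the Main Results

Constants $c,C>0$ may change between occurrences. They depend only on $d$ and $L$, and in A.6–A.7 also on $\beta$ and the tail constant.

### A.1 Leverage and the Plug-in Rule

By (1), $L^{-2}\Sigma_e\preceq J_e\preceq L^2\Sigma_e$, and $L^{-2}\le\sigma'\le1$ throughout the model. Block inversion gives

$$
v^\top J_e^{-1}v=\tilde z^\top F_e^{-1}\tilde z+b^\top J_{NN,e}^{-1}b,\qquad \tilde z=z-J_{TN,e}J_{NN,e}^{-1}b .
$$

Since $\tilde z$, $J_{NN,e}^{-1}$ and $\lambda_e$ are bounded,

$$
1\le k_e(x)\le C/\lambda_e,\qquad \int k_e\,dQ_e=d+1. \tag{4}
$$

Let $\psi_r(y)=r^{-1}(1+|y|/r)^{-3}$, a kernel of integral one.

**Lemma A.1.** *For every $w\in W_{e,n}$, every $x$ and every real $\tau$,*

$$
n\,|\eta_{e,w}(x)-\tau|\;\Pr\nolimits_{e,w}\big(\widehat g(x)\ne\mathbf 1\{\eta_{e,w}(x)\ge\tau\}\big)\le C\,k_e(x)\,\psi_{\sqrt{k_e(x)/n}}\big(\eta_e(x)-\tau\big).
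$$

*Proof.* Drop the index $e$ and write $\|u\|_M^2=u^\top Mu$. Put

$$
v_i=v(X_i),\qquad S=\sum_iv_iv_i^\top,\qquad \xi=\sum_i\{Y_i-\eta_w(X_i)\}v_i,\qquad \Delta=\widehat w-w .
$$

For either link, first-order optimality on the convex set $W$ gives $\sum_i\{\eta_{\widehat w}(X_i)-Y_i\}v_i^\top\Delta\le0$. Hence $L^{-2}\|\Delta\|_S^2\le\xi^\top\Delta$. Together with $\|\Delta\|\le L$, this yields

$$
\|\Delta\|_{S+I}\le L^2\|\xi\|_{(S+I)^{-1}}+L .
$$

Given the covariates, each coordinate of $(S+I)^{-1/2}\xi$ has the form $\sum_ia_i\epsilon_i$, with $\sum_ia_i^2\le1$ and independent centered $|\epsilon_i|\le1$. Its fourth moment is at most $3$. Thus $\mathbb E[\|\Delta\|_{S+I}^4\mid X_1,\dots,X_n]\le C$.

Let $\Gamma$ be the least number with $n\Sigma\preceq\Gamma(S+I)$. We use the matrix Chernoff bound [12, Theorem 1.1]: if independent positive semidefinite $d\times d$ matrices have norms at most $R$ and expected sum $I$, their sum dominates $I/2$ with probability at least $1-de^{-1/(8R)}$.

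For an integer $t\ge1$, put $M_t=n\Sigma+tI$. Apply the bound to the matrices $M_t^{-1/2}v_iv_i^\top M_t^{-1/2}$ together with $t$ deterministic copies of $M_t^{-1}$, taking $R=L^2/t$. On the resulting event, $n\Sigma\preceq2(S+tI)\preceq2t(S+I)$. Therefore $\Pr(\Gamma>2t)\le de^{-t/(8L^2)}$ and $\mathbb E\Gamma^2\le C$. Since $\Gamma$ depends only on the covariates,

$$
\mathbb E\|\Delta\|_\Sigma^4\le C/n^2 .
$$

Set $r=\sqrt{k(x)/n}$ and $y=|\eta_w(x)-\tau|$. By Cauchy–Schwarz, $\mathbb E|\eta_{\widehat w}(x)-\eta_w(x)|^4\le Cr^4$. A wrong decision requires an error of at least $y$, so its expected cost is at most

$$
y\min\{1,Cr^4/y^4\}\le Cr(1+y/r)^{-3}.
$$

For $w\in W_{e,n}$ we have $|\eta_w(x)-\eta_0(x)|\le Cr$. We may therefore replace $y$ by $|\eta_0(x)-\tau|$ on the right, at the cost of a constant. Multiplying by $n=k(x)/r^2$ finishes the proof. ∎

Let $\mathsf m(de,dx)=\Pi(de)Q_e(dx)$, and regard $k=k_e(x)$ and $\eta=\eta_e(x)$ as functions of $(e,x)$. For a measurable set $G$ of such pairs, define

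$$
V_G(n,\tau)=\int_Gk\,\psi_{\sqrt{k/n}}(\eta-\tau)\,d\mathsf m,
\qquad
\nu_j(\cdot)=4^j\,\mathsf m\big(G\cap\{4^{j-1}\le k<4^j,\ \eta\in\cdot\,\}\big),\quad j\ge1 .
$$

We omit $G$ when it is the whole space. The function $k\mapsto k\psi_{\sqrt{k/n}}(y)$ is increasing. With Lemma A.1, this gives

$$
n\,\mathfrak C(n,\tau)\le\frac{C\,V(n,\tau)}{1-\alpha},\qquad V_G(n,\tau)\le\sum_{j\ge1}\big(\psi_{2^j/\sqrt n}*\nu_j\big)(\tau). \tag{5}
$$

Finally, for a measure $\nu$ and $0\le D\le1$, summing over dyadic annuli shows that

$$
\nu([\tau\pm s])\le Ks^D\ \text{ for all }s>0\quad\Longrightarrow\quad(\psi_r*\nu)(\tau)\le CKr^{D-1}\ \text{ for all }r>0. \tag{6}
$$

### A.2 The Maximal Inequality

**Lemma A.2.** *For every measurable $G$ and $t>0$,*

$$
\Big|\Big\{\tau:\sup_nV_G(n,\tau)>t\Big\}\Big|\le\frac Ct\int_Gk\log(2+\log k)\,d\mathsf m .
$$

*Proof.* Let $g_j=\sup_{r>0}\psi_r*\nu_j$ and $m_j=\nu_j(\mathbb R)$. By (6) with $D=1$ and the Hardy–Littlewood inequality, $|\{g_j>s\}|\le Cm_j/s$.

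Following [8], put $g_j'=g_j\mathbf 1\{t/(4j^2)<g_j\le t\}$. Integrating the tail bound gives $\int g_j'\le Cm_j\{1+\log(4j^2)\}$. Since $\sum_jt/(4j^2)<t/2$,

$$
\Big\{\sum_jg_j>t\Big\}\subset\bigcup_j\{g_j>t\}\ \cup\ \Big\{\sum_jg_j'>t/2\Big\}.
$$

The right side has measure at most $Ct^{-1}\sum_jm_j\log(j+1)$. On the set defining $\nu_j$ we have $4^j\le4k$ and $j+1\le2+\log k$. Now apply (5). ∎

*Proof of Theorem 1(b).* By (4), $\int k\log(2+\log k)\,d\mathsf m\le CH$. Lemma A.2 and (5) give (2). Letting $t\to\infty$ gives the almost-everywhere statement. ∎

### A.3 Testing and the Every-Threshold Criterion

*Proof of Proposition 2.* Take $w_\pm=\pm(t,-t)$ with $t=2r/\gamma$. The regression functions are $x\pm2r\mathbf 1_A(x)$. Since $x(1-x)\ge3/16$ on $T$,

$$
w_\pm^\top Jw_\pm=t^2\lambda\le\tfrac{16}3(2r)^2|A|=\frac1{3n}.
$$

Thus $t\le(3n\lambda)^{-1/2}\le1/50$, and both alternatives lie in $W_{e,n}$.

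On $A$, both regression functions lie in $[0.23,0.77]$. The Bernoulli bound $\mathrm{KL}\le(p-q)^2/\{q(1-q)\}$ shows that the divergence between the two $n$-sample laws is at most $6n(4r)^2|A|=3/2$.

At each $x\in A\cap[\tau\pm r]$, the alternatives have opposite Bayes labels and margins at least $r$. The decision $\widehat g(x)$ is therefore a test between them. Its two error probabilities sum to at least $\frac12\exp(-\mathrm{KL})\ge\frac12e^{-3/2}$ [13, Lemma 2.6]. Integrating over $x$ and averaging over the two alternatives gives

$$
\mathfrak R_e(n,\tau)\ge\tfrac14e^{-3/2}\,r\,|A\cap[\tau\pm r]| .
$$

Multiply by $n=1/(64r^2|A|)$. ∎

*Proof of Theorem 1(a).* In the integrand of $V$, increase $k$ to its bound $C/\lambda_e$. Regularity and $\int\psi_r=1$ then give $V(n,\tau)\le C\,\mathbb E\lambda_e^{-1}$, which proves sufficiency.

Conversely, draw $\lambda\sim\Lambda$ and use $e(A,\lambda)$ with $A=[\frac12\pm\frac\lambda8]$. For each $\lambda$, we have $\rho_n(A,1/2)=8/\lambda$ for all large $n$. Proposition 2 and Fatou's lemma give $\liminf_nn\,\mathfrak C(n,1/2)\ge8c_1\int\lambda^{-1}d\Lambda$. ∎

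### A.4 Necessity of the Double Logarithm

**Lemma A.3 (Aligning resolutions).** *Let $I\subset T$ be a left-closed, right-open interval. Let $m\ge2$, $M=2^m$ and $n_0\ge1$. There is a list of $2M$ Borel subsets of $I$, each of measure at least $|I|4^{-M}/M$, with the following property. For every $\tau\in I$ there is an integer $n\ge n_0$ such that*

$$
\frac1{2M}\sum_{A\text{ in the list}}\rho_n(A,\tau)\ge\frac{m-1}{64\,|I|}.
$$

*Proof.* **The sets.** Write $x\in I$ as $\min I+|I|\sum_{p\ge1}x_p2^{-p}$, with binary digits that are not eventually all one. A *cell of generation $p$* is a subinterval obtained by fixing the first $p$ digits.

Fix a large integer $N>M$. Mark the positions $p_0=N$ and $p_i=N-2^{i-1}$ for $1\le i<m$, and define the address

$$
a(x)=\sum_{i=0}^{m-1}2^ix_{p_i}\in\{0,\dots,M-1\}.
$$

For $0\le j<M$, let

$$
A_j=\{x\in I:\ a(x)=j,\ x_{N+1}=\dots=x_{N+2j}=0\},\qquad\text{so that}\quad|A_j|=|I|4^{-j}/M .
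$$

The other $M$ sets are defined in the same way from the complementary address, in which $1-x_{p_i}$ replaces $x_{p_i}$.

**The sample size.** Fix $\tau\in I$. One of its two addresses has at least $(m-1)/2$ zeros among bits $1,\dots,m-1$. The two cases are symmetric, so suppose this address is $a=a(\tau)$. Put

$$
n_*=\frac{M4^{N+a}}{64|I|^3},\qquad n=\lfloor n_*\rfloor .
$$

For $N$ large, independently of $\tau$, we have $n\ge\max\{n_0,n_*/4\}$. The radius $r_j=1/(8\sqrt{n|A_j|})$ then satisfies

$$
|I|\,2^{-N+j-a}\le r_j\le2|I|\,2^{-N+j-a}. \tag{7}
$$

**The contribution of one zero bit.** Let $i\in\{1,\dots,m-1\}$ be a zero bit of $a$. Consider the $2^{i-1}$ indices $j$ that agree with $a$ in all bits above $i$ and have bits $i$ and $i-1$ equal to one. For each of them, $s=j-a$ satisfies $2^{i-1}<s<2^{i+1}$.

Let $E$ be the cell of generation $N-s$ containing $\tau$. By (7), $E\subset[\tau\pm r_j]$ and $r_j\le2|E|$. Within $E$:

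- The digits at $p_0,\dots,p_i$ are free, because these positions exceed $N-s$.
- The digits at $p_{i'}$ with $i'\ge i+2$ are fixed at the values for $\tau$, which agree with the bits of $j$.
- The digit at $p_{i+1}$, if there is one, is either free or fixed at the value required by $j$.

It follows that $|A_j\cap E|\ge2^{-(i+2)}4^{-j}|E|$. Hence

$$
\rho_n(A_j,\tau)\ge\frac{2^{-(i+2)}4^{-j}|E|}{2|E|\,|A_j|}=\frac{M\,2^{-(i+3)}}{|I|}.
$$

These $2^{i-1}$ indices together contribute at least $M/(16|I|)$.

Different zero bits use different indices, since $i$ is the highest bit at which $j$ and $a$ differ. Sum over at least $(m-1)/2$ zero bits and divide by $2M$. ∎

*Proof of Theorem 1(c).* For $m\ge2$, let $\epsilon_m=16^{-2^m}$ and $\pi_m=\Lambda((\epsilon_{m+1},\epsilon_m])$. The assumption $H=\infty$ is equivalent to $\sum_mm\pi_m=\infty$.

Choose positive $t_m\to\infty$ so slowly that $\sum_mm\pi_m/t_m=\infty$, and put $l_m=\min\{1/4,m\pi_m/t_m\}$. Retain only those $m$ with $l_m\ge2^{-m}$. The retained lengths still have infinite sum.

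We can therefore place half-open intervals $I_m\subset T$ of length $l_m$ so that every point of $T$ lies in infinitely many of them. Lay them end to end until $T$ is covered, slide the last one back to fit, and repeat.

Draw $\lambda\sim\Lambda$. If $\lambda\in(\epsilon_{m+1},\epsilon_m]$ for a retained $m$, draw $A$ uniformly from the list of Lemma A.3 for $I_m$, $m$ and $n_0=1000/\epsilon_{m+1}$. With $M=2^m$,

$$
|A|\ge M^{-2}4^{-M}\ge16^{-M}\ge\lambda,
$$

so $e(A,\lambda)$ is defined. For all other $\lambda$, take $A=T$. The resulting population is regular and has information law $\Lambda$.

For $\tau\in I_m$, Lemma A.3 and Proposition 2 provide an $n\ge1000/\epsilon_{m+1}$ with

$$
n\,\mathfrak C(n,\tau)\ge n\,\mathbb E\,\mathfrak R_e(n,\tau)\ge\frac{c_1\pi_m(m-1)}{64\,l_m}\ge\frac{c_1t_m}{128}.
$$

Every $\tau\in T$ lies in infinitely many $I_m$, and $t_m\to\infty$. ∎

### A.5 The Leading Constant

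*Proof of Theorem 3.* Let $s^2=\eta^2(1-\eta)^2v^\top J^{-1}v$, a function of $(e,x)$ bounded by $Ck$. By regularity, the image of the measure $\frac12s^2\,d\mathsf m$ under $\eta$ has a density $\kappa$. Since $J_e=\mathbb E_{Q_e}[\eta(1-\eta)vv^\top]$,

$$
\int_0^1\frac{\kappa(\tau)}{\tau(1-\tau)}\,d\tau=\frac12\int\eta(1-\eta)\,v^\top J^{-1}v\,d\mathsf m=\frac d2 .
$$

It remains to prove that $nU(n,\cdot)\to\kappa$ almost everywhere.

Let $f_{n,e,x}(y)$ be $|y|$ times the probability, at $w=0$, that the plug-in rule differs from the Bayes rule at $x$ for threshold $\eta_e(x)-y/\sqrt n$. Then

$$
nU(n,\tau)=\int\sqrt n\,f_{n,e,x}\big(\sqrt n(\eta-\tau)\big)\,d\mathsf m. \tag{8}
$$

Put $\varphi_s(y)=|y|\Phi(-|y|/s)$, where $\Phi$ is the standard normal distribution function, and put $\varphi_0=0$. Then $\int\varphi_s=s^2/2$. The map $s\mapsto\varphi_s$ is continuous on $[0,\infty)$ for the norm $\|f\|_*=\sup_y(1+|y|)^2|f(y)|$.

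For each fixed $e$, asymptotic normality of logistic maximum likelihood gives $\sqrt n\,\widehat w\Rightarrow N(0,J_e^{-1})$. Hence $f_{n,e,x}\to\varphi_s$ uniformly on bounded sets. If $s=0$, then $v=0$ and both functions vanish. Lemma A.1 supplies the envelope $C\sqrt k(1+|y|/\sqrt k)^{-3}$, so the convergence holds in $\|\cdot\|_*$.

By Egorov's theorem, there are sets $G$ of $\mathsf m$-measure arbitrarily close to one on which this convergence is uniform and $k$ is bounded. Let $\kappa_G$ be the part of $\kappa$ that comes from $G$.

Given $\epsilon>0$, partition $G$ into finitely many sets $G_i$ and choose constants $s_i$ with $\|\varphi_s-\varphi_{s_i}\|_*+|s^2-s_i^2|\le\epsilon$ on $G_i$. For large $n$, replacing $f_{n,e,x}$ by $\varphi_{s_i}$ on every $G_i$ changes (8) by at most $4L\epsilon$, by regularity.

The resulting contribution of $G_i$ is the convolution of a dilation of $\varphi_{s_i}$ with the density $q_i$ of $\eta$ under $\mathsf m|_{G_i}$. This kernel has an integrable, symmetric decreasing majorant. The convolution therefore converges almost everywhere to $s_i^2q_i/2$ [14, Chapter III, §2]. Letting $\epsilon\to0$ along a sequence shows that the contribution of $G$ to (8) converges almost everywhere to $\kappa_G$.

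The contribution of $G^c$ is at most $CV_{G^c}$. Lemma A.2 and Markov's inequality for $\kappa-\kappa_G$ give, for each $t>0$,

$$
\Big|\Big\{\tau:\limsup_n|nU(n,\tau)-\kappa(\tau)|>t\Big\}\Big|\le\frac Ct\int_{G^c}k\log(2+\log k)\,d\mathsf m .
$$

The integrand is integrable because $H<\infty$. The right side therefore tends to zero as $\mathsf m(G)\to1$. ∎

### A.6 The Dimension Bound

From now on, the measures $\nu_j$ are formed from the whole space. By (4), $k\ge4^{j-1}$ forces $\lambda_e\le C4^{-j}$. Under the hypotheses of Theorem 4(a), this event has probability at most $C4^{-\beta j}$. The mean identity in (4) and regularity give, respectively,

$$
\nu_j(\mathbb R)\le C4^{-\beta j},\qquad \frac{d\nu_j}{d\tau}\le C4^{(1-\beta)j}. \tag{9}
$$

**Lemma A.4.** *Assume the hypotheses of Theorem 4(a), and fix $\tau$ and $D\in[0,1]$. Suppose that, for some $K\ge1$,*

$$
\nu_j([\tau\pm s])\le Kj^24^{-\beta j}s^D\qquad\text{for all }j\ge1,\ s>0 .
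$$

*Then $\chi(\tau)\ge\zeta(D)$.*

*Proof.* By (5), (6) and (9),

$$
V(n,\tau)\le CK\sum_{j\ge1}j^24^{-\beta j}\min\big\{4^j,\ (n4^{-j})^{(1-D)/2}\big\}.
$$

The two entries of the minimum agree when $4^j$ equals $k_*=n^{(1-D)/(3-D)}$. Apart from the factor $j^2$, the terms increase geometrically before this point and decrease geometrically after it. Hence $V(n,\tau)\le CK\log^2(2n)\,k_*^{1-\beta}$. Since $k_*^{1-\beta}=n^{1-\zeta(D)}$, the claim follows from (5). ∎

*Proof of Theorem 4(a).* By (9), the measure $\nu=\sum_jj^{-2}4^{\beta j}\nu_j$ is finite. Lemma A.4 therefore applies with $D=0$ at every $\tau$.

For $0<D'\le1$, let

$$
Z_{D'}=\Big\{\tau:\limsup_{s\downarrow0}s^{-D'}\nu([\tau\pm s])=\infty\Big\}.
$$

The set where a finite measure has infinite upper $D'$-density has zero $D'$-dimensional Hausdorff measure [15, Proposition 4.9]. Outside $Z_{D'}$, Lemma A.4 gives $\chi\ge\zeta(D')$. For $D<1$, it follows that $\{\chi\le\zeta(D)\}\subset Z_{D'}$ for every $D'\in(D,1]$, so this set has dimension at most $D$. The case $D=1$ is trivial. ∎

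### A.7 A Population Attaining the Whole Spectrum

*Proof of Theorem 4(b).* **Construction.** For $i\ge2$, let $\mathcal F_i$ be the set of rationals in $[1/4,3/4]$ with denominator at most $2^i$. These points are $4^{-i}$-separated. By the standard count of reduced fractions, their number is of order $4^i$. For $0<u\le1$, put

$$
A_{i,u}=\{x\in T:\operatorname{dist}(x,\mathcal F_i)\le u4^{-i}/2\}\quad(i\ge2),\qquad A_{1,u}=T .
$$

There is an absolute constant $c_2\in(0,1]$ with $c_2u\le|A_{i,u}|\le u$ for all $i\ge2$.

Draw $i\ge1$ with probability proportional to $i^{-2}$. Independently, draw $u$ with $\Pr(u\le t)=t^\beta$. Use the environment $e(A_{i,u},c_2u)$, whose information has the required law.

Fix $\tau\in T$ and let $\delta_i=\operatorname{dist}(\tau,\mathcal F_i)$. Grouping denominators into dyadic ranges gives

$$
\omega(\tau)=\limsup_{i\to\infty}\frac{\log_2(1/\delta_i)}i .
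$$

**Lower bound on risk.** Proposition 2, applied to the environments with $i=1$ and $u\ge1/2$, gives $\liminf_nn\,\mathfrak C(n,\tau)>0$. Thus $\chi(\tau)\le1=\zeta(1)$.

Now suppose $2<\omega<\omega(\tau)$. For infinitely many $i$ we have $\delta_i\le h$, where $h=2^{-\omega i}$. For such an $i$, sufficiently large, set

$$
u_0=4^ih=2^{-(\omega-2)i},\qquad n=\big\lceil(c_2u_0h^2)^{-1}\big\rceil\asymp2^{(3\omega-2)i}.
$$

If $u\in[4u_0,8u_0]$, the set $A=A_{i,u}$ contains $T\cap[\tau\pm h]$. Also $n|A|\ge n\lambda\ge4h^{-2}\ge1000$, so the radius in Proposition 2 is at most $h$. Hence $\rho_n(A,\tau)\ge1/|A|\ge1/(8u_0)$.

These environments have probability at least $ci^{-2}u_0^\beta$. Therefore

$$
n\,\mathfrak C(n,\tau)\ge c\,i^{-2}\,2^{(1-\beta)(\omega-2)i},
\qquad\text{and so}\qquad
\chi(\tau)\le1-(1-\beta)\frac{\omega-2}{3\omega-2}=\zeta(2/\omega).
$$

Letting $\omega\uparrow\omega(\tau)$ gives $\chi(\tau)\le\zeta(2/\omega(\tau))$.

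**Upper bound on risk.** If $\omega(\tau)=\infty$, part (a) gives the reverse inequality. Otherwise fix $\omega>\omega(\tau)$ and put $D=2/\omega$. There is a constant $K\ge1$, depending on $\tau$ and $\omega$, with $4^{-i}\le K\delta_i^D$ for all $i\ge2$. We claim that

$$
\frac{|A_{i,u}\cap[\tau\pm s]|}{|A_{i,u}|}\le CKs^D\qquad(i\ge2,\ 0<u\le1,\ s>0). \tag{10}
$$

The set $A_{i,u}$ is a union of intervals of radius $h'=u4^{-i}/2$, intersected with $T$. Each carries a fraction at most $C4^{-i}$ of its measure.

If $s\ge4^{-i}$, at most $Cs4^i$ of these intervals meet $[\tau\pm s]$. The ratio is then at most $\min\{1,Cs\}\le Cs^D$.

If $s<4^{-i}$, at most four of them meet $[\tau\pm s]$, and none does unless $\delta_i\le2\max\{s,h'\}$. In that case the ratio is at most

$$
C4^{-i}\min\{1,s/h'\}\le CK\max\{s,h'\}^D\min\{1,s/h'\}\le CKs^D .
$$

This proves (10).

In (3), the two directions span the same space as $\mathbf 1_A$ and $\mathbf 1_B$. Thus $k=1+1/|A|$ on $A$, $k=3$ on $B$, and $k=1$ elsewhere. For $j\ge2$, it follows that

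$$
\nu_j([\tau\pm s])=4^j\,\mathbb E\Big[\,|A\cap[\tau\pm s]|\ \mathbf 1\{4^{j-1}\le1+1/|A|<4^j\}\Big].
$$

On the indicated event, $i\ge2$ and $\lambda\le|A|\le8\cdot4^{-j}$, so the event has probability at most $C4^{-\beta j}$. By (10), $\nu_j([\tau\pm s])\le CK4^{-\beta j}s^D$. The same bound holds for $j=1$ by (9).

Lemma A.4 now gives $\chi(\tau)\ge\zeta(2/\omega)$. Letting $\omega\downarrow\omega(\tau)$ proves the formula for $\chi$.

**Dimension.** For every $\omega\in[2,\infty]$, the set of real numbers with irrationality exponent exactly $\omega$ has Hausdorff dimension $2/\omega$ [16, 17]. This set is invariant under rational translations, so its intersection with $T$ has the same dimension. Since $\zeta$ is injective, $\{\tau\in T:\chi(\tau)=\zeta(D)\}$ has dimension $D$. ∎
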